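# Fluctuations of entropy production in generative diffusion models with exact score

Claude

*Autonomous unpublished manuscript*

## Abstract

The noising and generative dynamics of a diffusion model with exact score produce the same entropy on average. We ask how far apart the two entropy productions can be on a single trajectory. For Ornstein–Uhlenbeck noising of any data law with finite moments, in any dimension, we prove a family of inequalities joining the two integral fluctuation theorems. We also show that the mean square difference is at most eight times the common mean. The constant is optimal, and the deficit in this bound controls the distance of the denoiser's Jacobian from the orthogonal projections. We then let the final noise level tend to zero, for Ahlfors regular data of positive codimension. The forward fluctuations stay bounded. If the data lie on manifolds, the generative entropy production is asymptotically Gaussian with variance-to-mean ratio 8. Its ratio $a$ to the mean has the rate function $(a-1)^2/[8(a+1)]$ for $a\ge-1/3$, whatever the manifold. If the dimension of the data is not an integer, the variance-to-mean ratio stays strictly below 8, and we find the optimal order of the gap in the regularity constant.

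## I. Introduction

A generative diffusion model couples two Langevin processes [1,2]. One relaxes the data toward Gaussian noise. The other is steered by the score, the gradient of the log-density, and passes through the same distributions in the opposite order. Stochastic thermodynamics assigns an entropy production to every trajectory of each process [3].

Yu and Huang [4] computed these two quantities for Gaussian mixture data. They showed that each obeys an integral fluctuation theorem and that the mean rates coincide, but their simulations gave two different histograms. Later work related the mean dissipation to the accuracy of generation [5]. Ding, Quan and Tu [6] studied the fluctuations of another entropy production, which measures the score error and vanishes identically for the exact score. On the geometric side, the score and the mean entropy rate are known to reveal the dimension of a data manifold [7–9].

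To our knowledge, the difference between the two histograms has not been studied. How large can it be, and which property of the data decides it? We answer in three parts. Throughout, the noising is Ornstein–Uhlenbeck (OU), the score is exact, and the data have finite moments of all orders.

First, we relate the forward entropy production $\Sigma$ to the generative one $\Sigma^*$ on the same path. We obtain a family of exponential inequalities whose end points correspond to the two fluctuation theorems of Ref. [4], together with the dimension-free bound $\langle(\Sigma^*-\Sigma)^2\rangle\le8\langle\Sigma\rangle$. The closest earlier results are bounds on the temporal Fisher information [10,11], which we compare with ours in Sec. III B.

Second, we determine when this bound is saturated at small noise. Its deficit per noise scale vanishes if and only if the Jacobian of the optimal denoiser approaches the orthogonal projections, on average over scales.

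Third, we treat Ahlfors regular data of positive codimension, at fixed ambient dimension and vanishing final noise. On manifolds, $\Sigma^*$ obeys a central limit theorem, and a large deviation law above $-\langle\Sigma\rangle/3$, with no free parameters. For example, negative entropy production has probability $e^{-\langle\Sigma\rangle/8}$ in generation and at most $e^{-\langle\Sigma\rangle}$ in noising, to leading exponential order. For non-integer dimension the variance-to-mean ratio is strictly smaller than on manifolds.

Several of our tools are known. We use the martingale structure of entropy production [12,13], the forward–backward decomposition of Lyons and Zheng [14], and the equations of stochastic localization [15,16]. For a single data point, our rate function comes from that of the time-averaged square of an OU process [17]. The exclusion of non-integer dimensions is in the spirit of Marstrand's density theorem [18], which we do not use.

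Section II derives the fluctuation relation. Section III expresses its deficit through the denoising posterior. Section IV treats manifolds and fractals. Three longer proofs are given in the appendices.

## II. Entropy production of forward and reverse dynamics

### A. Two entropy productions on one trajectory

Let $X_0$ have law $\nu$ on $\mathbb R^d$. This law need not have a density. The forward dynamics is

$$dX_t=-X_t\,dt+\sqrt2\,dW_t .\tag{1}$$

Write $p_t$ for the density of $X_t$, $\gamma$ for the standard Gaussian density, and $h_t=\ln(p_t/\gamma)$. The Fokker–Planck equation becomes $\partial_th=\Delta h-x\cdot\nabla h+|\nabla h|^2$.

Fix $0<\epsilon<T$. Generation starts from $p_T$ and stops at $p_\epsilon$. The reversed path $\tilde X_s=X_{T-s}$ satisfies [19]

$$d\tilde X_s=-\nabla U(\tilde X_s,T-s)\,ds+\sqrt2\,d\tilde W_s,\qquad U(x,t)=\tfrac12|x|^2-2h_t(x),\tag{2}$$

where $\tilde W$ is a Wiener process for the reversed filtration. Up to a constant, $U$ is the potential of Ref. [4].

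As in that work, each entropy production is the dissipated heat plus the change of stochastic entropy:

$$\Sigma=-\int_\epsilon^TX_t\circ dX_t+\ln\frac{p_\epsilon(X_\epsilon)}{p_T(X_T)},\qquad
\Sigma^*=-\int_0^{T-\epsilon}\nabla U\circ d\tilde X_s+\ln\frac{p_T(X_T)}{p_\epsilon(X_\epsilon)} .$$

Since $U+\ln p=-h+\text{const}$, the Stratonovich chain rule gives

$$\Sigma=h_\epsilon(X_\epsilon)-h_T(X_T),\qquad \Sigma^*=\Sigma+\mathcal W,\qquad \mathcal W=2\int_\epsilon^T(\partial_t\ln p_t)(X_t)\,dt .\tag{3}$$

The difference $\mathcal W=\int\partial_sU\,ds$ is the work done on the sample by the moving potential.

### B. A fluctuation relation joining the two processes

Define

$$Q=\int_\epsilon^T|\nabla h|^2dt,\qquad M=-\sqrt2\int_\epsilon^T\nabla h\cdot dW,\qquad \tilde M=\sqrt2\int_0^{T-\epsilon}\nabla h\cdot d\tilde W .$$

All moments of these variables are finite, by Eq. (12) below. Itô's formula along Eqs. (1) and (2) gives, respectively,

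$$dh=(2\partial_th-|\nabla h|^2)\,dt+\sqrt2\,\nabla h\cdot dW,\qquad dh=|\nabla h|^2ds+\sqrt2\,\nabla h\cdot d\tilde W .$$

Integrating and using Eq. (3), we find

$$\Sigma^*=Q+M,\qquad \Sigma=Q+\tilde M .\tag{4}$$

Each entropy production is thus driven by the noise of the other process.

Both martingales have quadratic variation $2Q$. Hence $\langle\Sigma\rangle=\langle\Sigma^*\rangle=\langle Q\rangle$ and $\langle M^2\rangle=\langle\tilde M^2\rangle=2\langle\Sigma\rangle$. Since $\mathcal W=M-\tilde M$, the parallelogram law yields

$$\Gamma\equiv8\langle\Sigma\rangle-\langle\mathcal W^2\rangle=\langle(M+\tilde M)^2\rangle\ge0 .\tag{5}$$

We call $\Gamma$ the deficit.

Next take $-1\le u\le1$ and put

$$\lambda=\tfrac12u(1-u),\qquad \psi=\tfrac12u(1+u),\qquad E=e^{uM-u^2Q},\qquad \tilde E=e^{-u\tilde M-u^2Q}.$$

The variables $E$ and $\tilde E$ are final values of positive local martingales that start at 1 and run in opposite directions. Therefore $\langle E|X_\epsilon\rangle\le1$ and $\langle\tilde E|X_T\rangle\le1$. Because $\lambda-\psi=-u^2$, Eq. (4) implies

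$$e^{\lambda\Sigma^*-\psi\Sigma}=E^{(1-u)/2}\,\tilde E^{(1+u)/2}.$$

For $u<1$, set $\alpha=u(1+u)/(1-u)$. By Eq. (3), the same identity can be written as

$$e^{\lambda\Sigma^*}=\big(Ee^{\alpha h_\epsilon(X_\epsilon)}\big)^{(1-u)/2}\big(\tilde Ee^{-uh_T(X_T)}\big)^{(1+u)/2}.$$

Applying Hölder's inequality to both forms proves our first result.

**Result 1.** *For every data law with finite moments, every $d$, all $0<\epsilon<T$ and all $|u|\le1$,*

$$\big\langle e^{\lambda\Sigma^*-\psi\Sigma}\big\rangle\le1,\qquad \big\langle(\Sigma^*-\Sigma)^2\big\rangle\le8\langle\Sigma\rangle .\tag{6}$$

*For $u<1$ one also has*

$$\big\langle e^{\lambda\Sigma^*}\big\rangle\le\big\langle e^{\alpha h_\epsilon(X_\epsilon)}\big\rangle^{(1-u)/2}\big\langle e^{-uh_T(X_T)}\big\rangle^{(1+u)/2}.\tag{7}$$

At $u=1$ and $u=-1$, the first average in Eq. (6) becomes $\langle e^{-\Sigma}\rangle$ and $\langle e^{-\Sigma^*}\rangle$. These are the two averages studied in Ref. [4]. Section IV B shows that the constant 8 cannot be lowered, nor can $\psi$ for any $-1\le u\le1/2$.

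## III. Fluctuation deficit and statistical inference

From now on $T\ge1$ is fixed and $\epsilon\to0$. The letter $c$ denotes positive constants that depend only on $d$. Constants in $O(\cdot)$ may also depend on $\nu$ and $T$.

### A. Dynamics of the denoising posterior

We introduce the noise level $\sigma$ and the logarithmic scale $r$ by

$$\sigma^2=e^{2t}-1=e^{-r},\qquad y_r=e^tX_t=X_0+\sigma\xi_r .$$

Generation runs toward increasing $r$ and ends at $\rho=-\ln(e^{2\epsilon}-1)=\ln(1/\epsilon)+O(1)$. The noise $\xi_r$ is a stationary OU process with covariance $e^{-|r-r'|/2}I$, independent of $X_0$.

Let $q_r$ be the density of $y_r$, and let $D_i=\sigma\,\partial/\partial y_i$. We describe the posterior by

$$Z=\langle\xi|y\rangle,\qquad C=\operatorname{Cov}(\xi|y),\qquad Y=\langle|\xi|^2|y\rangle-d=|Z|^2+\operatorname{tr}C-d .$$

Differentiating Bayes' formula gives $D_i\langle\varphi(\xi)|y\rangle=\langle\partial_i\varphi|y\rangle-\operatorname{Cov}(\varphi,\xi_i|y)$. In particular,

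$$D\ln q=-Z,\qquad DZ=I-C,\qquad D_lC_{ij}=\kappa_{ijl},\tag{8}$$

where $-\kappa$ is the third posterior cumulant of $\xi$, a fully symmetric tensor. Repeated indices are summed, and we write $\tau_l=\kappa_{iil}$. By Eq. (8), the positive semidefinite matrix $C$ is also the Jacobian of the denoiser $y\mapsto\langle X_0|y\rangle=y-\sigma Z$.

All these quantities, and their $D$-derivatives, are polynomials in conditional moments of a standard Gaussian vector. By Jensen's inequality, *each of their moments is bounded uniformly in $r$ and $\nu$.* We use this fact repeatedly. It ensures that the stochastic integrals below have mean zero, and it justifies the integration by parts

$$\langle f\,D_jg\rangle=-\langle g\,(D_j-Z_j)f\rangle .\tag{9}$$

In the new variables, Eq. (2) reads $dy=\sigma(-Z\,dr+dB)$, with $B$ a Wiener process. The martingale part of any function $f(y_r,r)$ is therefore $Df\cdot dB$. Since $\langle X_0|y_r\rangle$ and $\langle X_0X_0^\top|y_r\rangle$ are martingales, we obtain the stochastic localization equations [15,16]

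$$dZ=-\tfrac12Z\,dr+(I-C)\,dB,\qquad dC_{ij}=(C-C^2)_{ij}\,dr+\kappa_{ijl}\,dB_l .\tag{10}$$

Together with the heat equation $\partial_r\ln q=-Y/2$, they give

$$dY=-Y\,dr+(2Z+V)\cdot dB,\qquad d\ln q=\tfrac12|Z|^2dr-Z\cdot dB,\tag{11}$$

where $V=\tau-2CZ$.

### B. Local form of the deficit

Put $g=1-e^{-2t}$, so that $g\le e^{-r}$ and $|dt|=\frac g2|dr|$. Equation (8) and the Fokker–Planck equation give

$$\sqrt g\,\nabla h=\sqrt g\,X_t-Z,\qquad g\,\partial_t\ln p=Y+gd-\sqrt g\,X_t\cdot Z .\tag{12}$$

Up to terms bounded in mean, we therefore have

$$Q=\tfrac12\int_0^\rho|Z|^2dr,\qquad \mathcal W=\int_0^\rho Y\,dr .\tag{13}$$

For the variance of $\mathcal W$ we use an exact formula. Differentiate the Chapman–Kolmogorov equation in the initial time, keeping the time lag fixed. This shows that, for $t'<t$, the conditional mean of $(\partial_{t'}\ln p_{t'})(X_{t'})$ given $X_t$ is $(\partial_t\ln p_t)(X_t)$. Hence

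$$\langle\mathcal W^2\rangle=8\int_\epsilon^T(t-\epsilon)\,\mathcal I(t)\,dt,\qquad \mathcal I(t)=\langle(\partial_t\ln p_t)^2\rangle .\tag{14}$$

Here $\mathcal I$ is the temporal Fisher information. Nishiyama and Hasegawa [11] bound it by the entropy produced since time $\epsilon$, divided by $2(t-\epsilon)^2$. For the data of Sec. IV, this gives only $\langle\mathcal W^2\rangle=O(\rho^2)$, whereas Eq. (6) gives $O(\rho)$. Ito and Dechant [10] proved $\dot{\mathcal I}\le-2\mathcal I^2/\langle|\nabla h|^2\rangle$. Combined with Eq. (14) and the Cauchy–Schwarz inequality, their result offers a second route to the variance bound in Eq. (6).

For $0\le r\le\rho$ we have $(t-\epsilon)/g=\frac12+O(e^{-r}+e^{r-\rho})$ and $g^2\mathcal I=\langle Y^2\rangle+O(e^{-r/2})$. Equations (13) and (14) then give

$$\Gamma=\int_0^\rho\big\langle4|Z|^2-2Y^2\big\rangle\,dr+O(1).$$

To simplify the integrand, let $b_1=\operatorname{tr}(C-C^2)$. Note that $Y=-(D_j-Z_j)Z_j$ and $\tau_i=D_jC_{ij}$. Two applications of Eq. (9) give

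$$\langle Y^2\rangle=\langle Z\cdot DY\rangle=\langle2Z^\top(I-C)Z+Z\cdot\tau\rangle=\langle2|Z|^2-Z^\top CZ-b_1\rangle .\tag{15}$$

By Eq. (10), $\langle b_1\rangle$ is the derivative of the bounded function $\langle\operatorname{tr}C\rangle$. We conclude that

$$\Gamma=2\int_0^\rho\langle Z^\top CZ\rangle\,dr+O(1).\tag{16}$$

The deficit thus accumulates the posterior variance along the direction of the score.

### C. Saturation of the bound

On a flat data set, $C$ projects onto the tangent space and $Z$ is normal to it, so $Z^\top CZ=0$. At a single point this condition says little about $C$. Imposed across scales, it forces $C$ to be a projection.

To state this precisely, let $c_1,\dots,c_d$ be the eigenvalues of $C$. We measure the distance to the orthogonal projections by

$$\delta(C)=\sum_i\min\{c_i^2,(1-c_i)^2\}.$$

**Result 2.** *For every data law with finite moments, as $\epsilon\to0$,*

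$$\int_0^\rho\langle\delta(C)\rangle\,dr\le c\,\Gamma+O(1).\tag{17}$$

*Moreover, $\Gamma=o(\rho)$ if and only if the left side is $o(\rho)$.*

The proof is given in Appendix A. It requires no geometric assumption on the data.

## IV. Small-noise limit for manifold and fractal data

### A. Regular data

Let $0\le m<d$ be real and let $K\ge2$. We call $\nu$ *$(m,K)$-regular*, or Ahlfors regular, if its support is compact and

$$K^{-1}\sigma^m\le\nu(B(x,\sigma))\le K\sigma^m\qquad(x\in\operatorname{supp}\nu,\ 0<\sigma\le1).$$

Examples are finite data sets, compact $C^1$ submanifolds with a continuous positive density, and the Cantor measure. For two equally weighted points $\pm\mu$, the density $p_\epsilon$ is a Gaussian mixture of the type studied in Ref. [4], with small component variance.

We define the codimension, the scale of the entropy production, and the generative Fano factor by

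$$k=d-m,\qquad \Omega=\tfrac12k\rho,\qquad F_\epsilon=\operatorname{Var}\Sigma^*/\langle\Sigma^*\rangle .$$

Summing over annuli gives $\int e^{-|y-x'|^2/4\sigma^2}\nu(dx')\le cK\sigma^m$ for every $y$ and $\sigma$. Keeping only the ball $B(X_0,\sigma)$ gives a lower bound on $q_r(y_r)$. For $r\ge0$ we obtain

$$-\tfrac12(1+|\xi_r|)^2-\ln K-c\le\ln q_r(y_r)-\tfrac12kr\le\ln K+c .\tag{18}$$

Jensen's inequality gives $Y+d\le4\ln\langle e^{|\xi|^2/4}|y\rangle$. The same two bounds therefore yield

$$|Z|^2\le Y+d\le c\,(\ln K+|\xi_r|^2).\tag{19}$$

Finally, the symmetry of the OU kernel with respect to $\gamma$ shows that, uniformly in $x$,

$$e^{h_t(x)}=g^{-d/2}\int\exp\Big(\frac{|x'|^2}2-\frac{|x'-e^{-t}x|^2}{2g}\Big)\nu(dx')=O(g^{-k/2}).$$

Since $h_\epsilon(X_\epsilon)\ge\ln q_\rho(y_\rho)$, we have

$$-\tfrac12(1+|\xi_\rho|)^2-O(1)\le h_\epsilon(X_\epsilon)-\Omega\le O(1),\qquad h_T\le O(1),\qquad \langle e^{-h_T(X_T)}\rangle=1 .\tag{20}$$

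It follows that $\langle e^{\beta|\Sigma-\Omega|}\rangle=O(1)$ for each $\beta<1$. In particular, $\langle\Sigma\rangle=\Omega+O(1)$ and $\operatorname{Var}\Sigma=O(1)$. By Eq. (6), $\operatorname{Var}\Sigma^*=\langle\mathcal W^2\rangle+O(\sqrt\Omega)$, and Eq. (16) gives

$$F_\epsilon=8-\frac4{k\rho}\int_0^\rho\langle Z^\top CZ\rangle\,dr+O(\rho^{-1/2}).\tag{21}$$

We now turn to the tails. For $-1\le u\le1/2$, the exponent $\alpha$ lies in $[-1/4,3/2]$. Equations (7) and (20) then give $\langle e^{\lambda\Sigma^*}\rangle=O(e^{\psi\Omega})$, uniformly in $u$.

Given $a\ge-1/3$, choose $u=(a-1)/[2(a+1)]$, which lies in this range. Then $\lambda$ has the sign of $a-1$, and

$$\lambda a-\psi=J(a)\equiv\frac{(a-1)^2}{8(a+1)} .\tag{22}$$

Let $\mathcal P(a)$ denote $\mathbb P(\Sigma^*\ge a\Omega)$ for $a\ge1$, and $\mathbb P(\Sigma^*\le a\Omega)$ for $a<1$. Markov's inequality completes the following statement.

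**Result 3.** *For $(m,K)$-regular data with $m<d$, the forward entropy production satisfies $\langle e^{\beta|\Sigma-\Omega|}\rangle=O(1)$ for each $\beta<1$. The generative one satisfies $\limsup_{\epsilon\to0}F_\epsilon\le8$, and*

$$\mathcal P(a)=O\big(e^{-\Omega J(a)}\big)\quad\text{uniformly in }a\ge-1/3 .$$

### B. Universal law on manifolds

Suppose in addition that $m$ is an integer and that $\nu$ is carried by countably many $m$-dimensional $C^1$ submanifolds. For $m=0$ this means a finite set.

We use the tangent plane theorem for rectifiable measures (Ref. [20], Theorem 2.83). For $\nu$-almost every $x$, there are an $m$-dimensional subspace $E_x$ and a number $0<\theta(x)<\infty$ such that

$$\sigma^{-m}\int\varphi\Big(\frac{x'-x}\sigma\Big)\nu(dx')\longrightarrow\theta(x)\int_{E_x}\varphi\qquad(\sigma\to0)$$

for every continuous $\varphi$ of compact support. By the upper regularity bound, this extends to polynomials times Gaussians.

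Let $\Pi$ be the projection onto $E_x$, and write $z^\perp=(I-\Pi)z$. At $y=x+\sigma z$ with $z$ fixed, we obtain

$$Z\to z^\perp,\qquad C\to\Pi,\qquad Y\to|z^\perp|^2-k .\tag{23}$$

Consider typical fluctuations first. Equation (23) and the uniform moment bounds give $\langle Z^\top CZ\rangle\to0$. Hence $\Gamma=o(\Omega)$ and $F_\epsilon\to8$.

They also show that $|Z|^2-|\xi_r^\perp|^2\to0$ in mean. By Eq. (13) and the ergodic theorem for $\xi$, we have $Q/\Omega\to1$ in probability. As a function of $\rho$, $\tilde M$ is a continuous martingale with quadratic variation $2Q$. The martingale central limit theorem therefore makes $\tilde M/\sqrt{2\Omega}$ asymptotically standard normal. Now write

$$\Sigma^*-\Omega=-2\tilde M+(M+\tilde M)+(\Sigma-\Omega).$$

The last two terms have mean squares $\Gamma=o(\Omega)$ and $O(1)$. Thus $(\Sigma^*-\Omega)/\sqrt{8\Omega}$ is asymptotically standard normal as well.

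For rare fluctuations, fix a point $x$ as above and a number $a>-1$, and put $v=(a+1)/2$. Let $\mathbb P_x$ be the path law given $X_0=x$. Define $\mathbb Q_x$ by replacing $\xi^\perp$ with a stationary OU process of unit noise strength and drift $-\xi^\perp/(2v)$. Each normal coordinate then has variance $v$. By Girsanov's formula, the relative entropy of $\mathbb Q_x$ with respect to $\mathbb P_x$ is

$$\frac12\Big(\frac1{2v}-\frac12\Big)^2kv\rho+O(1)=\Omega J(a)+O(1).$$

The bounds (19) and the inequalities in Eq. (20) hold path by path, so they also hold under $\mathbb Q_x$. The latter give $\Sigma/\Omega\to1$ in $\mathbb Q_x$-probability. The former keep the remainder in Eq. (13) bounded in probability and allow dominated convergence in Eq. (23). The ergodic theorem then gives $\mathcal W/\Omega\to2(v-1)=a-1$.

For any $\beta>0$, the event

$$\mathcal A=\{|\Sigma^*/\Omega-a|<\beta,\ |\Sigma/\Omega-1|<\beta\}$$

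therefore has $\mathbb Q_x(\mathcal A)\to1$. The quantity $-\mathbb Q_x(\mathcal A)\ln\mathbb P_x(\mathcal A)$ is at most the relative entropy plus $\ln2$. Hence $\mathbb P_x(\mathcal A)\ge e^{-\Omega J(a)-o(\Omega)}$. Fatou's lemma in $x$ gives

$$\liminf_{\epsilon\to0}\Omega^{-1}\ln\mathbb P(\mathcal A)\ge-J(a).\tag{24}$$

Since $J$ is continuous, this matches the upper bound of Result 3.

**Result 4.** *Let $\nu$ be $(m,K)$-regular with integer $m<d$, and carried by countably many $m$-dimensional $C^1$ submanifolds. Then, as $\epsilon\to0$,*

$$F_\epsilon\to8,\qquad \frac{\Sigma^*-\Omega}{\sqrt{8\Omega}}\Rightarrow\mathcal N(0,1),\qquad \frac{\ln\mathcal P(a)}\Omega\to-\frac{(a-1)^2}{8(a+1)}\quad(a\ge-1/3).$$

Setting $a=0$ gives $\mathbb P(\Sigma^*\le0)=\epsilon^{k/16+o(1)}$. For the forward process, Result 3 gives $\mathbb P(\Sigma\le0)\le\epsilon^{k/2+o(1)}$.

We can now prove the optimality of Result 1. Here $\langle\mathcal W^2\rangle/\langle\Sigma\rangle\to8$, so the constant is sharp. For $-1\le u\le1/2$ one has $\sup_{a>-1}[\lambda a-J(a)]=\psi$. By Eq. (24), $\langle e^{\lambda\Sigma^*-\psi'\Sigma}\rangle\to\infty$ whenever $\psi'<\psi$.

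### C. Gap for fractal data

A projection has integer rank, while regularity ties the growth of $\ln q_r$ to the codimension $k$. If $k$ is not an integer, the Jacobian must keep changing rank, and by Result 2 this adds to the deficit. Appendix B makes the argument quantitative, and Appendix C constructs matching examples.

**Result 5.** *Let $0<m<d$ be a non-integer, at distance $\eta$ from the nearest integer. Every $(m,K)$-regular law satisfies*

$$\limsup_{\epsilon\to0}F_\epsilon\le8-\frac{c\,\eta^4}{\ln K}.$$

*Conversely, for all large $K$ there is an $(m,K)$-regular law with $\liminf_{\epsilon\to0}F_\epsilon\ge8-c'/\ln K$, where $c'$ depends only on $d$ and $m$.*

On the line, Eq. (9) gives $\langle Z^4\rangle=3\langle Z^2(1-C)\rangle$. For regular data, Eq. (21) then becomes

$$F_\epsilon=4+\frac43\,\frac{\int_0^\rho\langle Z^4\rangle\,dr}{\int_0^\rho\langle Z^2\rangle\,dr}+o(1).$$

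The scale average of $\langle Z^2\rangle$ tends to $k$, so the Cauchy–Schwarz inequality gives $\liminf F_\epsilon\ge4+4k/3$. For the middle-third Cantor measure, every limit point of $F_\epsilon$ therefore lies strictly between 4 and 8.

## V. Conclusion

With the exact score, noising and generation dissipate equally on average, and on a single path they differ by the work done by the moving potential. The variance of this work is at most eight times the mean dissipation. For regular data of positive codimension, it accounts for all the growing fluctuations of the generative process. Manifolds attain the bound with a universal law, and regular fractals of non-integer dimension fall short of it.

Equation (21) expresses the Fano factor through the denoiser and one Jacobian–vector product, so it could be evaluated on a trained network. Our proofs do not cover learned scores or time discretization. Apart from Result 1, they keep $d$ fixed. We have also not determined the rate function below $a=-1/3$, or the exact rate function for fractals.

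## Appendix A: Proof of the saturation criterion

Write $S=\operatorname{tr}C$, $b_2=\operatorname{tr}(C^2-C^3)$ and $P=b_1-b_2=\operatorname{tr}[C(I-C)^2]\ge0$. We abbreviate

$$[f]=\int_0^\rho\langle f\rangle\,dr,\qquad \Lambda=1+[Z^\top CZ].$$

By Eq. (16), $\Gamma=2\Lambda+O(1)$.

**Control of $\tau$.** Equation (11) gives $\frac d{dr}\langle Y^2\rangle=\langle|2Z+V|^2-2Y^2\rangle$. The first equality in Eq. (15) reads $\langle Z\cdot(2Z+V)\rangle=\langle Y^2\rangle$. Expanding $V=(2Z+V)-2Z$, we get

$$\langle|V|^2\rangle=\langle4|Z|^2-2Y^2\rangle+\frac d{dr}\langle Y^2\rangle=2\langle Z^\top CZ\rangle+\frac d{dr}\langle Y^2+2S\rangle .$$

Thus $[|V|^2]\le c\Lambda$. Since $|CZ|^2\le S\,Z^\top CZ$ and $\tau=V+2CZ$,

$$\big[(|\tau|^2+|CZ|^2)\,\mathbf 1_{S\le4d}\big]\le c\Lambda .\tag{A1}$$

**Large covariances.** Choose a smooth nondecreasing $f$ with $f=0$ on $[0,2d]$ and $f'=1$ on $[3d,\infty)$. By Eq. (10),

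$$\frac d{dr}\langle f(S)\rangle=\big\langle f'(S)\,b_1+\tfrac12f''(S)|\tau|^2\big\rangle .$$

When $S\ge2d$ we have $\operatorname{tr}C^2\ge S^2/d\ge2S$, and hence $-b_1\ge\frac12\operatorname{tr}C^2\ge1$. Integrating and using Eq. (A1) gives

$$\big[(1+\operatorname{tr}C^2)\,\mathbf 1_{S\ge3d}\big]\le c\Lambda .\tag{A2}$$

**Bounded covariances.** Let $\chi(S)$ be the square of a smooth function with values in $[0,1]$, equal to 1 for $S\le3d$ and to 0 for $S\ge4d$. Then $|\chi'|\le c\sqrt\chi$. Put $\Theta=[\chi|\kappa|^2]$, which is finite. We write $f\simeq0$ when $|[f]|\le c(\Lambda+\sqrt{\Lambda\Theta})$.

In what follows, every term containing $\chi'$ or $\chi''$ is bounded in absolute value by

$$c\,\big(1+|\tau|^2+|CZ|^2+\sqrt\chi\,|\kappa||\tau|\big)\,\mathbf 1_{3d\le S\le4d}.\tag{A3}$$

This expression is $\simeq0$, by Eqs. (A1) and (A2) and the Cauchy–Schwarz inequality. Itô's formula for the bounded functions $\chi S$ and $\chi\operatorname{tr}C^2$ therefore gives

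$$\chi b_1\simeq0,\qquad \chi\,(2b_2+|\kappa|^2)\simeq0 .\tag{A4}$$

A third relation comes from a Bochner identity at fixed $r$. Let $R=\tau-CZ$, so that $R_i=(D_j-Z_j)C_{ij}$. By Eq. (8) and the symmetry of $\kappa$,

$$D_jR_i=(D_l-Z_l)\kappa_{ijl}-(C-C^2)_{ij}.$$

Multiply by $\chi C_{ij}$, take the mean, and apply Eq. (9) on both sides. The result is

$$\big\langle\chi\,(|\kappa|^2+b_2-|R|^2)\big\rangle=\big\langle\chi'\,(R^\top C\tau-C_{ij}\kappa_{ijl}\tau_l)\big\rangle .\tag{A5}$$

Since $\chi|R|^2\simeq0$ by Eq. (A1), we get $\chi(b_2+|\kappa|^2)\simeq0$.

Comparison with Eq. (A4) shows that $\chi|\kappa|^2\simeq0$, $\chi b_2\simeq0$ and $\chi P\simeq0$. The first of these says $\Theta\le c(\Lambda+\sqrt{\Lambda\Theta})$, so $\Theta\le c\Lambda$. Hence

$$\big[\chi\,(|\kappa|^2+P)\big]\le c\Lambda .\tag{A6}$$

Checking each eigenvalue gives $\delta(C)\le2P$ and $\delta(C)\le\operatorname{tr}C^2$. Equations (A2) and (A6) now yield $[\delta(C)]\le c\Lambda$, which is Eq. (17).

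**The converse.** Suppose that $[\delta(C)]=o(\rho)$. Since $|b_2|\le c(1+S)^2\sqrt{\delta(C)}$, the moment bounds give $[|b_2|]=o(\rho)$. Itô's formula for $\operatorname{tr}C^2$ gives $[2b_2+|\kappa|^2]=O(1)$. Thus $[|\kappa|^2]$ and $[|\tau|^2]$ are $o(\rho)$.

Equation (A5) also holds with $\chi\equiv1$, and it gives $[|R|^2]=o(\rho)$. As $CZ=\tau-R$, the Cauchy–Schwarz inequality yields $[Z^\top CZ]=o(\rho)$. Hence $\Gamma=o(\rho)$.

## Appendix B: Proof of the gap for non-integer dimension

We keep the notation of Appendix A. Define

$$n=\operatorname{tr}(I-C)^2,\qquad \Psi=\ln q_r(y_r)+\tfrac12|Z|^2-\tfrac12kr .$$

Equations (10) and (11) give

$$d\Psi=\tfrac12(n-k)\,dr-CZ\cdot dB,\qquad dn=(|\kappa|^2-2P)\,dr-2(I-C)_{ij}\kappa_{ijl}\,dB_l .$$

By Eq. (18), $|\Psi|\le\ln K+\Xi$, where $\Xi=c(1+|\xi_r|^2+|Z|^2)$ has uniformly bounded moments.

The process $G=\chi(S)(n-k)$ is bounded by $c$. Write $dG=A\,dr+H\cdot dB$. The drift $A$ equals $\chi(|\kappa|^2-2P)$ plus terms bounded by Eq. (A3). The vector $H$ vanishes for $S>4d$ and satisfies $|H|\le c(\sqrt\chi\,|\kappa|+|\tau|)$. Equations (A1), (A2) and (A6) therefore give

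$$[\,|A|\,]+[\,|H\cdot CZ|\,]\le c\Lambda .$$

The moments of $A$ are uniformly bounded as well, so

$$[\,|A|\Xi\,]\le[\,|A|\,]^{1/2}\,[\,|A|\Xi^2\,]^{1/2}\le c\sqrt{\Lambda\rho}.$$

Now integrate the identity

$$\frac d{dr}\langle G\Psi\rangle=\big\langle\tfrac12\chi(n-k)^2+A\Psi-H\cdot CZ\big\rangle .$$

Since $|\langle G\Psi\rangle|\le c\ln K$, we obtain

$$[\chi(n-k)^2]\le c\Lambda\ln K+c\sqrt{\Lambda\rho}.$$

Rounding each eigenvalue of $C$ to the nearer of 0 and 1 turns $n$ into an integer. On $\{S\le3d\}$ we therefore have $\eta\le|n-k|+c\sqrt{\delta(C)}$. The complementary event is controlled by Eq. (A2). Squaring and integrating gives

$$\eta^2\rho\le c\Lambda\ln K+c\sqrt{\Lambda\rho}.$$

At least one term on the right is half the left side or more. In either case, $\Lambda/\rho\ge c\,\eta^4/\ln K$ with a new constant. Equation (21) then proves the first part of Result 5.

## Appendix C: Fractals with a small gap

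Let $\vartheta=m-\lfloor m\rfloor$, and let $L$ be a positive integer. From each block $\{jL+1,\dots,(j+1)L\}$, $j\ge0$, select the first $\lfloor(j+1)L\vartheta\rfloor-\lfloor jL\vartheta\rfloor$ integers.

Let the first coordinate of $X_0$ have independent fair binary digits at the selected positions and zeros elsewhere. Among the first $N$ positions, the number selected differs from $\vartheta N$ by at most $L+1$. Let $\lfloor m\rfloor$ further coordinates be independent and uniform on $[0,1]$, which corresponds to selecting every position. Set the remaining coordinates to zero. Counting dyadic cubes shows that this law is $(m,c2^L)$-regular.

Since $Z^\top CZ$ is a sum over independent coordinates, we can treat one coordinate at a time. Let $2^{-N-1}<\sigma\le2^{-N}$ and $0\le j<N$. Suppose that the positions $N-j,\dots,N+j$ are either all unselected or all selected.

In the first case, $X_0$ lies within $c2^{-j}\sigma$ of a lattice of spacing at least $2^j\sigma$. Rounding $y$ to this lattice estimates $X_0$ with mean square error at most $c4^{-j}\sigma^2$. The posterior mean does at least as well, so $\langle C\rangle\le c4^{-j}$.

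In the second case, $X_0$ has an independent summand that is uniform on a grid of spacing $2^{-N-j}$, filling an interval of length $2^{-N+j+1}$. We have $\langle|Z|\rangle=\sigma\|q_r'\|_{L^1}$, and convolution cannot increase this norm. Let $\phi_\sigma$ be the centered Gaussian density of variance $\sigma^2$. Comparing the grid with the uniform law on the interval gives

$$\langle|Z|\rangle\le\sigma\big(2^{N-j}+2^{-N-j}\|\phi_\sigma''\|_{L^1}\big)\le c2^{-j}.$$

In both cases, the Cauchy–Schwarz inequality and the moment bounds give $\langle Z^2C\rangle\le c2^{-j/2}$. Each switch between selected and unselected positions thus contributes at most $c$ to $[Z^\top CZ]$, and so does the start of the sequence.

A block contains at most two switches and spans a length $2L\ln2$ in $r$. Hence $[Z^\top CZ]\le c(1+\rho/L)$, and Eq. (21) gives $\liminf F_\epsilon\ge8-c/(kL)$. Choosing the largest $L$ with $c2^L\le K$ proves the second part of Result 5.
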